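\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Relative entropy of all states in a random subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a $k$-dimensional quantum system be embedded Haar-randomly in a bipartite system of dimensions $m$ and $n$, and let the second subsystem be discarded. We show that, with high probability, one explicit divergence gives the relative entropy of the reduced states for all pairs of inputs at once, up to a small fraction of the input relative entropy. This holds whenever $k\ln(2+m/n)$ is small compared with $n\min(m,n)$. At a fixed ratio $m/n$, the resulting condition $k=o(mn)$ is also necessary. Under the same hypothesis we determine the asymptotically optimal constants in the strong and the reverse data processing inequalities of the random channel. For equal subsystems, the largest fraction of relative entropy that survives tends to $5/12$. If $m\to\infty$ and $(m+k)/n$ is at most a constant less than one, the error is also uniformly small in absolute terms. The formula of Kudler-Flam for the average relative entropy then holds for every orthogonal pair of pure states in the subspace. This last statement fails when $m<n\leq m+k-2$.
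\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}
Random states are the standard model for black hole microstates and for eigenstates of chaotic systems. The entropy of a subsystem in one random state is described by Page's formula~\cite{Page93}. How well the subsystem tells two states apart is measured by the relative entropy
\begin{equation}\label{eq:D}
D(\rho||\sigma)=\tr\rho\left(\ln\rho-\ln\sigma\right),
\end{equation}
which is finite exactly when the support of $\rho$ lies in that of $\sigma$.

Let subsystems $\A$ and $\B$ have dimensions $m$ and $n$, and put
\begin{equation}
\kappa=\frac{m}{n}.
\end{equation}
For two independent random pure states and $\kappa<1$, Kudler-Flam~\cite{KF21} found by the replica method that the average relative entropy on $\A$ approaches
\begin{equation}\label{eq:KF}
1+\frac{\kappa}{2}+\left(\frac{1}{\kappa}-1\right)\ln(1-\kappa).
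\end{equation}
Wei~\cite{Wei25} computed the average exactly in finite dimensions and so proved~(\ref{eq:KF}). The variance was obtained in~\cite{WW26}, and other distinguishability measures were treated in~\cite{KNR21}.

These results concern one pair of states, whereas the applications concern a whole subspace. Eigenstate thermalization is a statement about all states in an energy window. The JLMS relation of holography~\cite{JLMS} equates bulk and boundary relative entropies for all states of a code. We therefore take a Haar-random isometry $V:\CC^{k}\to\CC^{m}\otimes\CC^{n}$, where $2\leq k\leq mn$, and study the random channel
\begin{equation}\label{eq:channel}
\rho\mapsto\rho_{\A}=\tr_{\B}\left(V\rho V^{\dag}\right).
\end{equation}
The problem is to find $D(\rho_{\A}||\sigma_{\A})$ for all inputs $\rho$ and $\sigma$, including those chosen after $V$ is known.

The closest earlier work is by Kudler-Flam and Rath~\cite{KR22}, who used the replica method to compute corrections to the JLMS relation for pairs fixed in advance. Output spectra for a fixed input were found in~\cite{CN11}. Estimates that are uniform over a random subspace are known for entropies and Schatten norms~\cite{HLW06,ASW11}, and for the nearly lossless transmission of low-dimensional subspaces when $\kappa$ is large~\cite{HW12,HP20}. Two obstacles prevent a direct extension to~(\ref{eq:D}). Relative entropy is unbounded and is sensitive to the smallest eigenvalues of $\sigma_{\A}$. Moreover, the set of pairs has dimension of order $k^{2}$, which may far exceed the exponent $mn$ supplied by concentration of measure.

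To state the answer, define for $s>0$ and $x\geq0$
\begin{equation}\label{eq:xf}
x_{\sigma}(s)=\tr\frac{\sigma}{\sigma+s},\qquad
f(x)=\begin{cases}x-x^{2}/(2\kappa),&x\leq\kappa,\\ \kappa/2,&x\geq\kappa,\end{cases}
\end{equation}
and put
\begin{equation}\label{eq:Dk}
D_{\kappa}(\rho||\sigma)=\int_{0}^{\infty}\Big(f(x_{\sigma})-f(x_{\rho})+f'(x_{\sigma})\,s\tr\big((\rho-\sigma)(\sigma+s)^{-2}\big)\Big)\dd s.
\end{equation}
The integrand is nonnegative because $\sigma\mapsto f(x_{\sigma}(s))$ is concave. Replacing $f(x)$ by $x$ gives back $D$. Our main results are the following three propositions, which are proved in Section~\ref{sec:proof}.

\begin{proposition}\label{prop:law}
There is an absolute constant $c>0$ with the following property. Let $0<\eps<1$ and suppose that
\begin{equation}\label{eq:hyp}
k\ln(2+\kappa)\leq c\,\eps^{20}\,n\min(m,n).
\end{equation}
Then, with probability at least $1-\exp(-c\,\eps^{17}mn)$,
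\begin{equation}\label{eq:law}
\big|D(\rho_{\A}||\sigma_{\A})-D_{\kappa}(\rho||\sigma)\big|\leq\eps\,D(\rho||\sigma)
\end{equation}
holds simultaneously for all density matrices $\rho$, $\sigma$ on $\CC^{k}$ with $D(\rho||\sigma)<\infty$.
\end{proposition}

The states need not commute, their ranks are arbitrary, and their eigenvalues may be arbitrarily small. Since the error is proportional to $D(\rho||\sigma)$, the estimate remains informative for states that are arbitrarily close. We have not optimized the powers of $\eps$. At a fixed ratio $\kappa$, the subspace may hold all but a constant number of the available qubits, and this range is optimal.

\begin{corollary}\label{coro:sharp}
Let $m,n\to\infty$ with $\kappa$ tending to a limit in $(0,\infty)$. The smallest $\eps$ for which~(\ref{eq:law}) holds for all pairs with $D(\rho||\sigma)<\infty$ tends to zero in probability if and only if $k/(mn)\to0$.
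\end{corollary}

We do not claim that~(\ref{eq:hyp}) is optimal when $\kappa\to\infty$.

The divergence~(\ref{eq:Dk}) has a simple interpretation. For invertible $\sigma$, let $s_{b}$ solve $x_{\sigma}(s_{b})=b$, with $s_{b}=0$ for $b\geq k$. Writing $f(x)=\kappa^{-1}\int_{0}^{\kappa}\min(x,b)\dd b$ and integrating over $s$ gives, for invertible states,
\begin{equation}
D_{\kappa}(\rho||\sigma)=\tr\rho\left(\mathcal{L}_{\rho}-\mathcal{L}_{\sigma}\right),\qquad
\mathcal{L}_{\sigma}=\frac{1}{\kappa}\int_{0}^{\kappa}\left(\ln(\sigma+s_{b})+\frac{\sigma}{\sigma+s_{b}}\right)\dd b.
\end{equation}
Thus the channel puts a state-dependent floor under the eigenvalues inside each logarithm of~(\ref{eq:D}), above which at most about $\kappa$ eigenvalues are resolved.

Because~(\ref{eq:law}) is uniform, it can be optimized over the states. The supremum of the ratio $D(\rho_{\A}||\sigma_{\A})/D(\rho||\sigma)$ is the contraction coefficient of the channel~\cite{LR99}, and the infimum is its expansion coefficient~\cite{BGSW}. They are the best constants in the strong and the reverse data processing inequalities. Hastings' random channels have recently been used to show that strong data processing constants do not tensorize~\cite{Cao26}. To our knowledge, however, the limiting value of neither coefficient was known for the channel~(\ref{eq:channel}) at a finite nonzero ratio $\kappa$. We write $a_{+}=\max(a,0)$.

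\begin{proposition}\label{prop:coef}
Assume~(\ref{eq:hyp}). On the event of Proposition~\ref{prop:law}, the following holds for every subspace of $\CC^{k}$ of dimension $r\geq2$, including $\CC^{k}$ itself. As $\rho$ and $\sigma$ range over the states on this subspace with $0<D(\rho||\sigma)<\infty$,
\begin{equation}\label{eq:coef}
\left|\,\sup\frac{D(\rho_{\A}||\sigma_{\A})}{D(\rho||\sigma)}-\eta(\kappa)\right|\leq\eps,\qquad
\left|\,\inf\frac{D(\rho_{\A}||\sigma_{\A})}{D(\rho||\sigma)}-\left(1-\frac{r-1}{\kappa}\right)_{+}\right|\leq\eps,
\end{equation}
where
\begin{equation}\label{eq:eta}
\eta(\kappa)=\begin{cases}\dfrac{\kappa}{2}-\dfrac{\kappa^{2}}{12},&\kappa\leq2,\\[3mm] 1-\dfrac{2}{3\kappa},&\kappa\geq2.\end{cases}
\end{equation}
\end{proposition}

The limiting contraction coefficient does not depend on $k$, and at the Page point $m=n$ it equals $5/12$. The second formula in~(\ref{eq:coef}) is a multiplicative form of the JLMS relation with the optimal constant. For $r-1\leq\kappa$, the worst fractional loss on any $r$-dimensional part of the code is $(r-1)n/m$, up to $\eps$.

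Proposition~\ref{prop:law} says nothing when the input relative entropy is infinite, as it is for distinct pure states. For $m<n$ such pairs are governed by a second threshold, at $k\approx n-m$.

\begin{proposition}\label{prop:abs}
Fix $\gamma>0$ and let $m\to\infty$ with $m+k\leq(1-\gamma)n$. Then
\begin{equation}\label{eq:abs}
\sup_{\rho,\sigma}\big|D(\rho_{\A}||\sigma_{\A})-D_{\kappa}(\rho||\sigma)\big|\to0
\end{equation}
in probability, the supremum being over all pairs of density matrices on $\CC^{k}$. If instead $m<n\leq m+k-2$, then $D_{\kappa}$ is bounded, but almost surely $D(\rho_{\A}||\sigma_{\A})=\infty$ for some orthogonal pure states $\rho$, $\sigma$.
\end{proposition}

For pure states and $\kappa<1$, one has $x_{\rho}=x_{\sigma}=1/(1+s)$, and the integral~(\ref{eq:Dk}) equals $1-\tr\rho\sigma$ times~(\ref{eq:KF}). This agrees with the replica result~\cite[Eq.~(3.13)]{KR22}. In the regime of~(\ref{eq:abs}), the limiting average of~\cite{KF21,Wei25} is therefore the limiting value for every orthogonal pair in the subspace. An example of such a subspace is the span of $k$ consecutive eigenvectors of a Hamiltonian from the Gaussian unitary ensemble.

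\section{Proofs of Main Results}\label{sec:proof}
Section~\ref{sec:ens} introduces a Gaussian version of the channel and recalls Frenkel's formula, which expresses relative entropy through negative parts of Hermitian matrices. Section~\ref{sec:mean} compares the Gaussian average with $D_{\kappa}$ and finds the extreme values of $D_{\kappa}/D$. Section~\ref{sec:unif} contains the main step, a uniform estimate of negative parts, followed by the proofs of the propositions.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_{1}$, $\|\cdot\|_{2}$ for the operator, trace and Hilbert-Schmidt norms, and $H=H_{+}-H_{-}$ for the decomposition of a Hermitian matrix into positive and negative parts.

\subsection{Gaussian ensemble and negative parts}\label{sec:ens}
Put $N=mn$. For an $N\times r$ matrix $\Gamma$ and an $r\times r$ Hermitian matrix $H$, let
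\begin{equation}
\Phi_{\Gamma}(H)=\tr_{\B}\left(\Gamma H\Gamma^{\dag}\right)=M_{\Gamma}\left(H\otimes I_{n}\right)M_{\Gamma}^{\dag}.
\end{equation}
Here $M_{\Gamma}$ is the $m\times nr$ matrix whose $i$-th block of $n$ columns is the $i$-th column of $\Gamma$, reshaped. Let $G$ be an $N\times k$ matrix of independent centered complex Gaussian entries of variance $1/N$. We realize the Haar isometry as
\begin{equation}\label{eq:polar}
V=G\left(G^{\dag}G\right)^{-1/2}.
\end{equation}
Three standard facts will be used.
\begin{itemize}
\item[(G1)] For a Gaussian matrix with entries of variance $1/N$, a function that is $\Lambda$-Lipschitz in $\|\cdot\|_{2}$ deviates from its mean by more than $u$ with probability at most $2\exp(-cNu^{2}/\Lambda^{2})$. The distance to a set of probability at least $1/2$ exceeds $u$ with probability at most $2\exp(-cNu^{2})$~\cite[Ch.~5]{Ver18}.
\item[(G2)] For an $a\times b$ Gaussian matrix $\Gamma$ with entries of variance one, with probability at least $1-2\ee^{-u^{2}}$ one has $\big|\|\Gamma v\|-\sqrt{a}\big|\leq C(\sqrt{b}+u)$ for all unit vectors $v$~\cite[Sec.~4.6]{Ver18}.
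\item[(G3)] If in addition $\alpha=a-b\geq0$, the smallest eigenvalue of $\Gamma^{\dag}\Gamma$ is below $y$ with probability at most $(ay)^{\alpha+1}/((\alpha+1)!)^{2}$. This follows from the Wishart eigenvalue density on bounding $(x_{j}-x_{\min})^{2}$ by $x_{j}^{2}$, as in~\cite{CD05}.
\end{itemize}

For a Hermitian matrix $Z$, define
\begin{equation}\label{eq:nu}
\nu(Z)=\tr Z_{-}=\max_{0\leq Q\leq I}\left(-\tr QZ\right).
\end{equation}
The maximum is attained at the projection onto the negative spectrum of $Z$. The function $\nu$ has the following elementary properties.
\begin{itemize}
\item[(N1)] It is decreasing in the semidefinite order, and $|\nu(Z)-\nu(Z')|\leq\|Z-Z'\|_{1}$.
\item[(N2)] Let $X,Y\geq0$ and let $Q$ be the projection onto the negative spectrum of $X-Y$. Then $\nu(X-Y)\leq\tr Y$ and $\tr QX\leq\tr Y$. Since $(1+u)X-(1-u)Y=(1+u)(X-Y)+2uY$, we also have, for $|u|<1$,
\[
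\big|\nu\big((1+u)X-(1-u)Y\big)-\nu(X-Y)\big|\leq3|u|\tr Y.
\]
\item[(N3)] If $Z,Z'\geq-zI$ and $Z-Z'$ has rank at most $j$, then $|\nu(Z)-\nu(Z')|\leq jz$. Indeed, the eigenvalue counting functions differ by at most $j$, and $\nu$ is the integral of the counting function over $[-z,0]$.
\end{itemize}
Extend~(\ref{eq:D}) to positive semidefinite matrices by $D(X||Y)=\tr X(\ln X-\ln Y)-\tr(X-Y)$. Frenkel's formula~\cite[Thm.~6]{Fr23} states that
\begin{equation}\label{eq:Frenkel}
D(X||Y)=\int_{-\infty}^{\infty}\frac{\nu\big((1-t)X+tY\big)}{|t|(1-t)^{2}}\dd t.
\end{equation}
The idea of proving data processing inequalities for $\nu$ and then integrating comes from~\cite{Fr23,HT24}.

\subsection{Computation of the average and of the optimal constants}\label{sec:mean}
For a positive semidefinite matrix $\sigma$ of any trace, put
\begin{equation}
S(\sigma)=-\tr\sigma\ln\sigma,\qquad
S_{\kappa}(\sigma)=S(\sigma)-\int_{0}^{\infty}\big(x_{\sigma}-f(x_{\sigma})\big)\dd s,\qquad
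S_{G}(\sigma)=\E\,S\big(\Phi_{G}(\sigma)\big).
\end{equation}
These functions are continuous and depend only on the eigenvalues. For states $\rho$, $\sigma$ with $\sigma$ invertible, consider the Bregman difference
\begin{equation}\label{eq:Bregman}
F(\sigma)-F(\rho)+\frac{\dd}{\dd t}F\big(\sigma+t(\rho-\sigma)\big)\Big|_{t=0+}.
\end{equation}
For $F=S$ it is $D(\rho||\sigma)$. For $F=S_{\kappa}$ it is $D_{\kappa}(\rho||\sigma)$, because $S(\sigma)=\int_{0}^{\infty}(x_{\sigma}-\tr\sigma/(1+s))\dd s$. For $F=S_{G}$ it is $\E\,D(\Phi_{G}(\rho)||\Phi_{G}(\sigma))$, by monotone convergence of the difference quotients. If $\sigma$ is singular and $D(\rho||\sigma)<\infty$, we restrict to the support of $\sigma$, which changes none of the three quantities.

The expression~(\ref{eq:Bregman}) is linear in $F$ and nonnegative for concave $F$. A symmetric concave function of the eigenvalues is a concave function of the matrix~\cite{Davis57}. Linear inequalities between the three divergences therefore follow from inequalities between second derivatives in the eigenvalues.

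Given $\sigma_{i}>0$ and real $y_{i}$, let $F''$ be the second derivative of $F$ along $\sigma_{i}(1+ty_{i})$ at $t=0$. Then $-S''=\sum_{i}\sigma_{i}y_{i}^{2}$. If $F$ is homogeneous of degree one, Euler's relation $\sum_{j}\sigma_{j}\partial_{i}\partial_{j}F=0$ gives
\begin{equation}\label{eq:Euler}
F''=-\sum_{i<j}\sigma_{i}\sigma_{j}(y_{i}-y_{j})^{2}\,\partial_{i}\partial_{j}F.
\end{equation}
Both $S_{\kappa}-S$ and $S_{G}-S$ are homogeneous of degree one. The first may be differentiated twice under the integral, since $f'$ is Lipschitz and $x_{\sigma}(s)=\kappa$ for at most one $s$. The result is
\begin{equation}\label{eq:Hess}
(S_{\kappa}-S)''=\frac{1}{\kappa}\sum_{i<j}\sigma_{i}\sigma_{j}(y_{i}-y_{j})^{2}\,I_{ij},
\end{equation}
where
\begin{equation}\label{eq:Iij}
I_{ij}=\int_{0}^{\infty}w_{ij}(s)\,\mathbf{1}\{x_{\sigma}(s)<\kappa\}\dd s,\qquad
w_{ij}(s)=\frac{s^{2}}{(\sigma_{i}+s)^{2}(\sigma_{j}+s)^{2}}.
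\end{equation}

\begin{lemma}\label{lem:mean}
For all dimensions and all states with $D(\rho||\sigma)<\infty$,
\begin{equation}
\Big|\E\,D\big(\Phi_{G}(\rho)||\Phi_{G}(\sigma)\big)-D_{\kappa}(\rho||\sigma)\Big|\leq\frac{C}{\sqrt{m}}\,D(\rho||\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\sum_{l=1}^{p}a_{l}g_{l}g_{l}^{\dag}$, where $a_{l}\geq0$ and the $g_{l}$ are independent standard complex Gaussian vectors in $\CC^{m}$. Let $e_{j}$ be the elementary symmetric polynomials in the $a_{l}$. Let $\xi_{s}$ be a sum of independent Bernoulli variables with means $a_{l}/(a_{l}+s)$. We first show that
\begin{equation}\label{eq:Wishart}
\E\,S(W)=-m\psi_{0}(m+1)e_{1}+\int_{0}^{\infty}\left(\sum_{b=0}^{m-1}(m-b)\,\PP(\xi_{s}>b)-\frac{me_{1}}{1+s}\right)\dd s,
\end{equation}
where $\psi_{0}$ is the digamma function. The generating function of $\xi_{s}$ is the ratio of determinants that defines the interpolating entropies of Nichols and Wootters~\cite{NW03}.

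Both sides of~(\ref{eq:Wishart}) are continuous in the $a_{l}$ and unchanged by appending zeros. We may thus assume that $p\geq m$ and that the $a_{l}$ are positive and distinct. The eigenvalue density of $W$ is then proportional to~\cite{GS00,SRS03}
\[
\prod_{i<j}(x_{j}-x_{i})\,\det\left(1,a_{l},\dots,a_{l}^{p-m-1},\;a_{l}^{p-m-1}\ee^{-x_{1}/a_{l}},\dots,a_{l}^{p-m-1}\ee^{-x_{m}/a_{l}}\right)_{l=1}^{p}.
\]
For a function $\varphi$, let $[\varphi]_{b}$ be the coefficient of $z^{p-1-b}$ in the polynomial of degree less than $p$ that interpolates $\varphi$ at the $a_{l}$. Andr\'eief's identity and Cramer's rule give
\begin{equation}\label{eq:Andreief}
\E\tr W\ln W=\sum_{b=0}^{m-1}(m-b)\Big[z^{p-b}\big(\ln z+\psi_{0}(m-b+1)\big)\Big]_{b}.
\end{equation}
We have $[z^{p-b}]_{b}=e_{1}$ for $b=0$, and $[z^{p-b}]_{b}=0$ otherwise. With $\chi(z)=\prod_{l}(z-a_{l})$, the interpolant of $1/(z+s)$ is $(1-\chi(z)/\chi(-s))/(z+s)$. Dividing $z^{p-b}$ by $z+s$ with remainder, we obtain
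\[
\left[\frac{z^{p-b}}{z+s}\right]_{b}=1-\frac{\sum_{j\leq b}e_{j}s^{p-j}}{\prod_{l}(a_{l}+s)}=\PP(\xi_{s}>b).
\]
Inserting $\ln z=\int_{0}^{\infty}\big((1+s)^{-1}-(z+s)^{-1}\big)\dd s$ into~(\ref{eq:Andreief}) proves~(\ref{eq:Wishart}).

Now let the $a_{l}$ be the $\sigma_{i}$, each repeated $n$ times, so that $\Phi_{G}(\sigma)$ has the law of $W/N$. The function $x\mapsto\sum_{b<m}(m-b)\mathbf{1}\{x>b\}$ on the nonnegative integers has second forward difference $-\mathbf{1}\{x<m\}$. Since $n^{2}/N=1/\kappa$, formula~(\ref{eq:Wishart}) yields, for $i\neq j$,
\begin{equation}\label{eq:HessG}
\partial_{i}\partial_{j}S_{G}=-\frac{1}{\kappa}\int_{0}^{\infty}w_{ij}(s)\,\PP\big(\xi_{s}^{ij}<m\big)\dd s.
\end{equation}
Here $\xi_{s}^{ij}$ is $\xi_{s}$ with one summand of type $i$ and one of type $j$ removed.

The variable $\xi_{s}$ has mean $\mu=nx_{\sigma}(s)$ and variance at most $\mu$, and $\xi_{s}-2\leq\xi_{s}^{ij}\leq\xi_{s}$. With $v=(|\mu-m|-1)_{+}$, Bernstein's inequality gives
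\[
\big|\PP(\xi_{s}^{ij}<m)-\mathbf{1}\{\mu<m\}\big|\leq\theta(\mu):=\exp\left(-\frac{v^{2}}{4m+3v}\right),\qquad
\int_{0}^{\infty}\theta(\mu)\dd\mu\leq C\sqrt{m}.
\]
Put $v_{i}=\sigma_{i}/(\sigma_{i}+s)^{2}$, so that $\sum_{i}v_{i}=|x_{\sigma}'(s)|$. Then
\[
\sum_{i<j}\sigma_{i}\sigma_{j}(y_{i}-y_{j})^{2}w_{ij}=s^{2}\sum_{i<j}v_{i}v_{j}(y_{i}-y_{j})^{2}\leq s^{2}\sum_{j}v_{j}\sum_{i}v_{i}y_{i}^{2}\leq|x_{\sigma}'(s)|\sum_{i}\sigma_{i}y_{i}^{2}.
\]
We compare~(\ref{eq:HessG}) with~(\ref{eq:Iij}) through~(\ref{eq:Euler}) and change variables from $s$ to $\mu$. This gives
\[
|(S_{G}-S_{\kappa})''|\leq\frac{-S''}{\kappa n}\int_{0}^{\infty}\theta(\mu)\dd\mu\leq\frac{C}{\sqrt{m}}\,(-S'').
\]
Hence both functions $Cm^{-1/2}S\pm(S_{G}-S_{\kappa})$ are concave, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:opt}
Over states in dimension $r\geq2$ with $0<D(\rho||\sigma)<\infty$, the ratio $D_{\kappa}/D$ has supremum $\eta(\kappa)$ and infimum $(1-(r-1)/\kappa)_{+}$.
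\end{lemma}

\begin{proof}
On the simplex we have $\sum_{i}\sigma_{i}=1$ and $\sum_{i}\sigma_{i}y_{i}=0$. By~(\ref{eq:Hess}),
\begin{equation}\label{eq:ratio}
-S''=\sum_{i<j}\sigma_{i}\sigma_{j}(y_{i}-y_{j})^{2},\qquad
-S_{\kappa}''=\sum_{i<j}\sigma_{i}\sigma_{j}(y_{i}-y_{j})^{2}\left(1-\frac{I_{ij}}{\kappa}\right).
\end{equation}
Every value of $S_{\kappa}''/S''$ is a limit of values of $D_{\kappa}/D$, obtained by letting $\rho\to\sigma$. The substitution $u=1/s$ gives
\begin{equation}\label{eq:Iu}
I_{ij}=\int_{0}^{\infty}\frac{\mathbf{1}\{x_{\sigma}(1/u)<\kappa\}}{(1+u\sigma_{i})^{2}(1+u\sigma_{j})^{2}}\dd u.
\end{equation}

For the supremum, put $a=\sigma_{i}+\sigma_{j}$ and $q=1/(1+ua/2)$. The denominator in~(\ref{eq:Iu}) is at most $q^{-4}$. By concavity of $t\mapsto ut/(1+ut)$,
\[
x_{\sigma}(1/u)\leq b(u):=2(1-q)+(1-a)u.
\]
The function $b$ increases from $0$ to $b(\infty)\geq2$. With $z=(1-a)(1-q)/(aq^{2})\geq0$, one has
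\[
1-\frac{b}{2}=q(1-z),\qquad b'(u)=aq^{2}+1-a\leq q^{2}(1+2z).
\]
Since $(1-z)_{+}^{2}(1+2z)\leq1$, it follows that $q^{4}\geq(1-b/2)_{+}^{2}\,b'(u)$. Therefore
\[
I_{ij}\geq\int_{0}^{\infty}\mathbf{1}\{b(u)<\kappa\}\,q^{4}\dd u\geq\int_{0}^{\kappa}\left(1-\frac{b}{2}\right)_{+}^{2}\dd b=\kappa\big(1-\eta(\kappa)\big).
\]
By~(\ref{eq:ratio}), $\eta(\kappa)S-S_{\kappa}$ is concave on states, so $D_{\kappa}\leq\eta(\kappa)D$. Each bound on $I_{ij}$ is an equality when $\sigma$ is maximally mixed on a two-dimensional subspace. The supremum is thus $\eta(\kappa)$.

For the infimum, (\ref{eq:Iu}) gives $I_{ij}\leq\int_{0}^{\infty}(1+ua)^{-2}\dd u=1/(\sigma_{i}+\sigma_{j})$. Hence
\[
\sum_{i<j}\sigma_{i}\sigma_{j}(y_{i}-y_{j})^{2}I_{ij}\leq\sum_{i<j}\left(\sigma_{i}y_{i}^{2}+\sigma_{j}y_{j}^{2}\right)\leq(r-1)(-S'').
\]
Together with $D_{\kappa}\geq0$, this proves $D_{\kappa}\geq(1-(r-1)/\kappa)_{+}D$.

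To see that the bound is approached, take $\sigma_{1}=\dots=\sigma_{r-1}$ and $y_{1}=\dots=y_{r-1}\neq y_{r}$. Then $S_{\kappa}''/S''=1-I_{1r}/\kappa$. As $\sigma_{r}\to0$, the function $x_{\sigma}(1/u)$ tends to $x_{0}(u)=u/(1+u/(r-1))$, and the reciprocal of the denominator in~(\ref{eq:Iu}) tends to $x_{0}'(u)$. Fatou's lemma gives $\liminf I_{1r}\geq\min(\kappa,r-1)$, as required.
\end{proof}

\subsection{Uniform estimate over the subspace}\label{sec:unif}
To use~(\ref{eq:Frenkel}), we must control $\nu(\Phi_{G}(H))$ with an error proportional to $\tr H_{-}$ alone, however large $H_{+}$ is. We will replace the high-rank part of $H$ by a multiple of the identity at the output, truncate the large eigenvalues of the remainder, and apply a net argument to what is left. The truncation rests on a deterministic inequality.

\begin{lemma}\label{lem:trunc}
Let $M^{\dag}M\geq\lambda I$ with $\lambda>0$, let $w\geq0$ be diagonal, and let $X,Y\geq0$ have norms at most $z$. Put $Z(\ell)=M\min(w,\ell)M^{\dag}+X-Y$. Then, for $L>0$,
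\begin{equation}
0\leq\nu(Z(L))-\nu(Z(\infty))\leq\frac{9z\tr Y}{\lambda L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be the projection onto the negative spectrum of $Z(\ell)$. The function $\nu(Z(\ell))$ is Lipschitz in $\ell$. By~(\ref{eq:nu}), its derivative is $-\|\mathbf{1}\{w>\ell\}M^{\dag}Q\|_{2}^{2}$ for almost every $\ell$. Now
\[
M\min(w,\ell)M^{\dag}Q=-Z(\ell)_{-}-XQ+YQ.
\]
By (N2), each term on the right has squared Hilbert-Schmidt norm at most $z\tr Y$. Thus
\[
\lambda\ell^{2}\,\|\mathbf{1}\{w>\ell\}M^{\dag}Q\|_{2}^{2}\leq\|M\min(w,\ell)M^{\dag}Q\|_{2}^{2}\leq9z\tr Y.
\]
Dividing by $\lambda\ell^{2}$ and integrating over $\ell\geq L$ proves the claim.
\end{proof}

In the next lemma, $\eps$ is smaller than a suitable absolute constant, and
\begin{equation}\label{eq:hyp2}
k\ln(2+\kappa)\leq\eps^{20}\,n\min(m,n).
\end{equation}
In particular $N\geq\eps^{-20}$. If $\kappa\geq\eps^{2}$, then also $m=\sqrt{\kappa N}\geq\eps^{-9}$. We write $\bar\nu(H)=\E\,\nu(\Phi_{G}(H))$.

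\begin{lemma}\label{lem:unif}
Under~(\ref{eq:hyp2}), with probability at least $1-\exp(-\eps^{17}N)$, the following holds for all $k\times k$ Hermitian matrices $H$.
\begin{itemize}
\item[(a)] If $\kappa\geq\eps^{2}$, then $|\nu(\Phi_{V}(H))-\bar\nu(H)|\leq C\eps\tr H_{-}$.
\item[(b)] If $\kappa<\eps^{2}$ and $\tr H\geq0$, then $\nu(\Phi_{V}(H))\leq C\eps\tr H_{-}$.
\end{itemize}
\end{lemma}

\begin{proof}
Both statements are trivial if $H_{-}=0$, so by homogeneity we assume $\tr H_{-}=1$. Steps 1 to 4 treat the case $\kappa\geq\eps^{2}$. Set
\[
R=\left\lceil\frac{1+\kappa}{\eps^{2}}\right\rceil,\qquad p=\lfloor(1-\eps)m\rfloor,\qquad\lambda=\frac{\eps^{2}}{100n},\qquad L=\eps^{-14}.
\]
Since $(1+\kappa)\,n\min(m,n)\leq2N$, condition~(\ref{eq:hyp2}) gives the first of the bounds
\begin{equation}\label{eq:sizes}
Rk\ln(R/\eps)\leq\eps^{17}N,\qquad\frac{R}{m}\leq C\eps^{-6}\lambda.
\end{equation}
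The second follows from $\kappa\geq\eps^{2}$.

\medskip\noindent\emph{Step 1: the good event.}
For $r\leq\min(2R,k)$, call an $N\times r$ matrix $\Gamma$ typical if $M=M_{\Gamma}$ has three properties.
\begin{itemize}
\item[(T1)] For all unit $u\in\CC^{m}$, $\big|\sqrt{N}\|M^{\dag}u\|-\sqrt{nr}\big|\leq C\sqrt{m}$.
\item[(T2)] The matrix $M_{1}$ of the first $\min(p,nr)$ columns of $M$ satisfies $M_{1}^{\dag}M_{1}\geq\lambda I$.
\item[(T3)] If $nr\geq p$ and $\Pi$ is the projection onto the range of $M_{1}$, then each of the $r$ blocks of $(I-\Pi)M$ has squared Hilbert-Schmidt norm at most $4\eps$.
\end{itemize}
For Gaussian entries of variance $1/N$, properties (T1) and (T2) each hold with probability at least $0.9$, by (G2) and (G3). Conditionally on $M_{1}$, each quantity in (T3) is $1/N$ times a sum of at most $n(m-p)\leq2\eps N$ independent standard exponential variables. So (T3) fails with probability at most $k\exp(-c\eps N)$. A Gaussian matrix is therefore typical with probability at least $1/2$.

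Let $\mathcal{H}$ be the set of pairs $(K,d)$ in which $-1\leq d\leq R$ and $K$ is a $k\times k$ Hermitian matrix of rank at most $2R$ with $\|K\|\leq L$ and $\tr K_{-}\leq1$. We claim that, with probability at least $1-\exp(-\eps^{17}N)$, the following three statements hold.
\begin{itemize}
\item[(E1)] $\|G^{\dag}G-I\|\leq\eps$.
\item[(E2)] For every $r\leq\min(2R,k)$ and every isometry $J:\CC^{r}\to\CC^{k}$, one has $M_{GJ}=M+E$, where $M=M_{\Gamma}$ for a typical $\Gamma$ and $\|E\|_{2}\leq\eps^{4}$.
\item[(E3)] For every $(K,d)\in\mathcal{H}$, the number $\nu(\Phi_{G}(K)+dI/m)$ is within $C\eps$ of a nonrandom number that depends on $(K,d)$.
\end{itemize}

By (G2), (E1) fails with probability at most $2\exp(-c\eps^{2}N)$.

For a fixed $J$, the matrix $GJ$ is Gaussian. By (G1), its distance to the typical set exceeds $\eps^{4}/3$ with probability at most $2\exp(-c\eps^{8}N)$. The isometries have an $\eps^{4}/4$-net in $\|\cdot\|_{2}$ of size at most $\exp(CRk\ln(R/\eps))$. On (E1), the bounds at the net points imply (E2).

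For (E3), fix $(K,d)$ and let $Q$ be the projection onto the negative spectrum of $\Phi_{G}(K)+dI/m$. By~(\ref{eq:nu}), the gradient of $\nu(\Phi_{G}(K)+dI/m)$ with respect to $M_{G}$ is $-2QM_{G}(K\otimes I)$ almost everywhere. On the convex set $\|G\|\leq2$, property (N2) bounds its squared norm by
\[
4\tr Q\Phi_{G}(K^{2})\leq4L\tr Q\Phi_{G}(K_{+}+K_{-})\leq4L\big(2\tr\Phi_{G}(K_{-})+1\big)\leq36L.
\]
Note that this bound does not involve $\tr K_{+}$. Extend the function from that set to a $6\sqrt{L}$-Lipschitz function of all $G$. By (G1), the extension deviates from its mean by more than $\eps$ with probability at most $2\exp(-c\eps^{16}N)$. Discretizing eigenvalues and eigenvectors gives an $\eps$-net of $\mathcal{H}$ for the norm $\|K\|_{1}+|d|$, again of size at most $\exp(CRk\ln(R/\eps))$. On (E1), the bounds at the net points imply (E3) by (N1).

The claim now follows from~(\ref{eq:sizes}) and a union bound. From here on we work on this event.

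\medskip\noindent\emph{Step 2: the high-rank part.}
For $P\geq0$ on $\CC^{k}$, let $\beta$ be its $R$-th largest eigenvalue, with $\beta=0$ if $R>k$. Put $P^{\flat}=\min(P,\beta)$, $P^{\sharp}=P-P^{\flat}$ and $b=\tr P^{\flat}$. Then $P^{\sharp}$ has rank less than $R$, and $\|P^{\flat}\|\leq b/R$. If $P^{\flat}\neq0$, it is therefore $b/R$ times a convex combination of rank-$R$ projections $JJ^{\dag}$.

For each such projection, (E2) gives $\Phi_{G}(JJ^{\dag})=(M+E)(M+E)^{\dag}$, and
\begin{equation}\label{eq:cross}
(1-\eps)MM^{\dag}-\frac{2}{\eps}EE^{\dag}\leq(M+E)(M+E)^{\dag}\leq(1+\eps)MM^{\dag}+\frac{2}{\eps}EE^{\dag}.
\end{equation}
Since $nR\geq m/\eps^{2}$, (T1) places the spectrum of $MM^{\dag}$ within a factor $1\pm C\eps$ of $R/m$. Averaging over the projections, we find
\begin{equation}\label{eq:flat}
(1-C\eps)\frac{b}{m}I-\Delta\leq\Phi_{G}(P^{\flat})\leq(1+C\eps)\frac{b}{m}I+\Delta,\qquad\Delta\geq0,\quad\tr\Delta\leq\frac{2b\eps^{7}}{R}.
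\end{equation}

Apply this to $H_{+}$ and $H_{-}$, and call the two traces $b_{+}$ and $b_{-}\leq1$. Suppose first that $b_{+}>R$. Scaling~(\ref{eq:flat}) by $R/b_{+}$ gives $\Phi_{G}(H_{+})\geq RI/(2m)-\Delta$, with $\Delta\geq0$ and $\tr\Delta\leq2\eps^{7}$. For every unit vector $v$, (E2) and (T1) give
\[
\Phi_{G}(vv^{\dag})\leq2MM^{\dag}+2EE^{\dag}\leq\frac{C(1+\kappa)}{m}I+2EE^{\dag}\leq\frac{R}{2m}I+2EE^{\dag}.
\]
As $H_{-}$ is a convex combination of matrices $vv^{\dag}$, property (N1) shows that
\begin{equation}\label{eq:caseA}
0\leq\nu(\Phi_{G}(H))\leq\eps\qquad\text{if }b_{+}>R.
\end{equation}
If $b_{+}\leq R$, put $K=H_{+}^{\sharp}-H_{-}^{\sharp}$ and $d=b_{+}-b_{-}$. Then~(\ref{eq:flat}), (N1) and (N2) give
\begin{equation}\label{eq:caseB}
\big|\nu(\Phi_{G}(H))-\nu\big(\Phi_{G}(K)+dI/m\big)\big|\leq C\eps.
\end{equation}

\medskip\noindent\emph{Step 3: the large eigenvalues.}
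Let $b_{+}\leq R$. We show that
\begin{equation}\label{eq:cut}
0\leq\nu\big(\Phi_{G}(\min(K,L))+dI/m\big)-\nu\big(\Phi_{G}(K)+dI/m\big)\leq C\eps.
\end{equation}
The first inequality is (N1). For the second, we may assume $K\neq0$. Write $K=JaJ^{\dag}$, where $J$ is an isometry on $\CC^{r}$ with $r\leq2R$, and $a$ is diagonal with decreasing entries. Take $M$ and $E$ from (E2), and put $w=a\otimes I_{n}$. Then $\Phi_{G}(K)=(M+E)w(M+E)^{\dag}$.

Since $\tr a_{-}\leq1$, replacing $M+E$ by $M$ in the columns of negative weight changes this matrix by at most $C\eps^{4}$ in trace norm. It therefore suffices to compare $\nu(Z(L))$ and $\nu(Z(\infty))$, where
\[
Z(\ell)=(M+E)\min(w_{+},\ell)(M+E)^{\dag}+\frac{b_{+}}{m}I-Y,\qquad Y=Mw_{-}M^{\dag}+\frac{b_{-}}{m}I.
\]
Here $\tr Y\leq C$. By (T1) and~(\ref{eq:sizes}),
\begin{equation}\label{eq:norms}
\|M\|^{2}+\|Y\|+\frac{b_{+}}{m}\leq\frac{CR}{m}\leq C\eps^{-6}\lambda.
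\end{equation}
Call a column heavy if its weight in $w$ is at least $\eps^{-7}$. The heavy columns come first.

Suppose that at least $p$ columns are heavy. Let $E_{1}$ consist of the first $p$ columns of $E$. By (T2) and~(\ref{eq:norms}),
\[
Z(L)+Y\geq\eps^{-7}(M_{1}+E_{1})(M_{1}+E_{1})^{\dag}\geq\eps^{-7}\left(\frac{\lambda}{2}\Pi-EE^{\dag}\right)\geq2\|Y\|\Pi-\eps^{-7}EE^{\dag}.
\]
Also $Y\leq2\Pi Y\Pi+2(I-\Pi)Y(I-\Pi)$. Using (T3), we obtain
\[
\nu(Z(L))\leq\eps^{-7}\|E\|_{2}^{2}+2\tr(I-\Pi)Y\leq C\eps.
\]
Since $0\leq\nu(Z(\infty))\leq\nu(Z(L))$, this proves~(\ref{eq:cut}) in the present case.

Suppose next that fewer than $p$ columns are heavy. By the singular value decomposition, write $E=E'+E''$ with $\|E'\|\leq\sqrt{\lambda}/2$ and $E''$ of rank at most $4\eps^{8}/\lambda$. Replacing $M+E$ by $M'=M+E'$ changes $Z(\ell)$ by a matrix of rank at most $8\eps^{8}/\lambda$. Both versions of $Z(\ell)$ are at least $-\|Y\|I$. By (N3) and~(\ref{eq:norms}), the value of $\nu$ changes by at most $C\eps^{2}$, for every $\ell\leq\infty$.

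By (T2), the heavy columns of $M'$ form a matrix whose smallest singular value is at least $\sqrt{\lambda}/2$. The remaining columns of positive weight are unaffected by the truncation. Together with $b_{+}I/m$, they contribute a matrix $X\geq0$ of norm at most $C\eps^{-13}\lambda$. Lemma~\ref{lem:trunc} bounds the effect of the truncation by $C\eps^{-13}/L=C\eps$. This completes the proof of~(\ref{eq:cut}).

\medskip\noindent\emph{Step 4: the mean and the Haar isometry.}
If $b_{+}\leq R$, then $(\min(K,L),d)\in\mathcal{H}$. By (E3) and~(\ref{eq:caseA})--(\ref{eq:cut}), for every $H$ there is thus a nonrandom number within $C\eps$ of $\nu(\Phi_{G}(H))$ throughout the good event. We always have $0\leq\nu(\Phi_{G}(H))\leq\tr\Phi_{G}(H_{-})$. This upper bound is at most $2$ on the good event and has second moment at most $2$. By the Cauchy-Schwarz inequality, the nonrandom number is within $C\eps$ of $\bar\nu(H)$. Hence, on the good event,
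\begin{equation}\label{eq:Gunif}
|\nu(\Phi_{G}(H))-\bar\nu(H)|\leq C\eps\tr H_{-}\qquad\text{for all Hermitian }H.
\end{equation}

By~(\ref{eq:polar}), $\Phi_{V}(H)=\Phi_{G}(THT)$ with $T=(G^{\dag}G)^{-1/2}$. Ostrowski's theorem~\cite[Thm.~4.5.9]{HJ} says that each ordered eigenvalue of $THT$ is the corresponding eigenvalue of $H$ times a factor between the extreme eigenvalues of $T^{2}$. By (E1), these factors lie in $[1-2\eps,1+2\eps]$. The function $\bar\nu$ is decreasing and depends only on the eigenvalues. So $\bar\nu(THT)$ lies between the two values $\bar\nu((1\pm2\eps)H_{+}-(1\mp2\eps)H_{-})$. By (N2), both are within $6\eps\tr H_{-}$ of $\bar\nu(H)$. Since $\tr(THT)_{-}\leq2\tr H_{-}$, applying~(\ref{eq:Gunif}) to $THT$ proves (a).

\medskip\noindent\emph{Step 5: the case $\kappa<\eps^{2}$.}
Define typical matrices by (T1) alone, and keep only (E1) and (E2) with $r=1$. The probability estimate of Step 1 still applies. Since $n\geq m/\eps^{2}$, (T1) and~(\ref{eq:cross}) give $\|\Phi_{G}(vv^{\dag})-I/m\|_{1}\leq C\eps$ for every unit vector $v$. By (E1) and convexity, $\|\Phi_{V}(\rho)-I/m\|_{1}\leq C\eps$ for every state $\rho$. If $\tr H\geq0$, then $H\geq\rho-H_{-}$ with $\rho=H_{+}/\tr H_{+}$. Both $\rho$ and $H_{-}$ are states, so (N1) proves (b).
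\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:law}}
Assume~(\ref{eq:hyp2}) and work on the event of Lemma~\ref{lem:unif}. Apply that lemma to $H=(1-t)\rho+t\sigma$, which has trace one, and integrate over $t$ as in~(\ref{eq:Frenkel}). If $\kappa\geq\eps^{2}$, Tonelli's theorem gives
\[
\Big|D(\rho_{\A}||\sigma_{\A})-\E\,D\big(\Phi_{G}(\rho)||\Phi_{G}(\sigma)\big)\Big|\leq C\eps\,D(\rho||\sigma),
\]
where the expectation is taken with $\rho$ and $\sigma$ held fixed. Since $m\geq\eps^{-9}$, Lemma~\ref{lem:mean} allows us to replace the expectation by $D_{\kappa}(\rho||\sigma)$.

If $\kappa<\eps^{2}$, we obtain $0\leq D(\rho_{\A}||\sigma_{\A})\leq C\eps D(\rho||\sigma)$. Lemma~\ref{lem:opt} gives $0\leq D_{\kappa}\leq\kappa D/2$.

In both cases~(\ref{eq:law}) holds with $C\eps$ in place of $\eps$. Multiplying $\eps$ by a small absolute constant gives the proposition.\qed

\subsubsection*{Proof of Corollary~\ref{coro:sharp}}
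Sufficiency follows from Proposition~\ref{prop:law}. For necessity, pass to a subsequence on which $k\geq\delta N$ for some $\delta>0$. Fix a traceless Hermitian matrix $O$ on $\CC^{m}$ with $\|O\|\leq1$ and $\tr O^{2}\geq m/2$. Let $Z$ be the traceless part of $V^{\dag}(O\otimes I_{n})V$, and put $\zeta=\tr Z^{2}/k\leq1$. Unitary conjugation acts irreducibly on traceless matrices, so
\[
\E\,\zeta=\frac{k^{2}-1}{N^{2}-1}\cdot\frac{n\tr O^{2}}{k}\geq\frac{\delta}{4}.
\]
The function $\sqrt{\zeta}$ is $2/\sqrt{k}$-Lipschitz in $V$. By concentration of Haar measure~\cite[Ch.~5]{Meckes19}, $\zeta\geq\delta/8$ with probability tending to one.

Take $\sigma=I/k$ and $\rho=(I+Z/2)/k$. As $\|Z\|\leq2$, we have $0\leq\rho\leq2I/k$, and hence $D(\rho||\sigma)\leq\ln2$. Since $\tr O(\rho_{\A}-\sigma_{\A})=\zeta/2$, Pinsker's inequality gives $D(\rho_{\A}||\sigma_{\A})\geq\zeta^{2}/8$.

On the other hand, the last term of~(\ref{eq:Dk}) vanishes for this $\sigma$, while $x_{\sigma}\leq1/s$ and $x_{\rho}\geq1/(s+2/k)$. Therefore
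\[
D_{\kappa}(\rho||\sigma)\leq\int_{0}^{2/k}f(1/s)\dd s\leq\frac{\kappa}{k}\to0.
\]
The smallest admissible $\eps$ thus stays bounded away from zero with probability tending to one.\qed

\subsubsection*{Proof of Proposition~\ref{prop:coef}}
Dividing~(\ref{eq:law}) by $D(\rho||\sigma)$ shows that the ratio in~(\ref{eq:coef}) is within $\eps$ of $D_{\kappa}/D$ for every admissible pair. Neither $D_{\kappa}$ nor $D$ changes when the states are restricted to a subspace containing their supports. Lemma~\ref{lem:opt} now gives both formulas.\qed

\subsubsection*{Proof of Proposition~\ref{prop:abs}}
We first bound the spectra of all outputs. For unit vectors $u\in\CC^{m}$ and $v\in\CC^{k}$, put $g(u,v)=\sqrt{m}\,\|(u^{\dag}\otimes I_{n})Gv\|$. Then $ng(u,v)^{2}$ is a sum of $n$ independent standard exponential variables. Since $m+k\leq n$, a union bound over $1/4$-nets of the two spheres gives $\sup g\leq C_{0}$ with probability at least $1-\ee^{-n}$, for an absolute constant $C_{0}$.

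For fixed $u$ and $v$, we have $\PP(g\leq y)\leq(ny^{2})^{n}/n!\leq(\ee y^{2})^{n}$. Take $h$-nets of the two spheres, with $h<1$. The probability that $g\leq3C_{0}h$ at some pair of net points is at most
\[
(3/h)^{2(m+k)}\left(9\ee C_{0}^{2}h^{2}\right)^{n}\leq\left(81\ee C_{0}^{2}h^{2\gamma}\right)^{n}.
\]
This is at most $\ee^{-n}$ for a suitable $h=h(\gamma)$. Outside the two exceptional events, $C_{0}h\leq g\leq C_{0}$ everywhere. By (G2), $\|G^{\dag}G-I\|\to0$ in probability. Hence there is $C_{\gamma}$ such that, with probability tending to one,
\begin{equation}\label{eq:order}
\rho_{\A}\leq C_{\gamma}\,\sigma_{\A}\qquad\text{for all states }\rho,\sigma.
\end{equation}

Put $\sigma_{t}=(1-t)\sigma+t\rho$. By~(\ref{eq:order}), $(1-t)\sigma_{\A}\leq(\sigma_{t})_{\A}\leq(1+C_{\gamma}t)\sigma_{\A}$. For $0<t\leq1/2$, operator monotonicity of the logarithm gives
\begin{equation}\label{eq:cont1}
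\big|D(\rho_{\A}||\sigma_{\A})-D(\rho_{\A}||(\sigma_{t})_{\A})\big|\leq(C_{\gamma}+2)t,\qquad D(\rho||\sigma_{t})\leq\ln\frac{1}{t}.
\end{equation}

The divergence $D_{\kappa}$ satisfies a similar bound whenever $\kappa<1$. With $\varphi(t)=f(x_{\sigma_{t}}(s))$, the integrand of $D_{\kappa}(\rho||\sigma_{t})$ is $\varphi(t)-\varphi(1)+(1-t)\varphi'(t)$. Its derivative in $t$ is $(1-t)\varphi''(t)$ almost everywhere. Every state satisfies $x_{\sigma}(s)\geq1/(1+s)$, so $\varphi$ is constant for $s\leq1/\kappa-1$. The first two $t$-derivatives of $x_{\sigma_{t}}(s)$ are bounded by $2/s$ and $4/s^{2}$, so $|\varphi''|\leq4(1+1/\kappa)/s^{2}$. Integration over $s\geq1/\kappa-1$ yields
\begin{equation}\label{eq:cont2}
\big|D_{\kappa}(\rho||\sigma)-D_{\kappa}(\rho||\sigma_{t})\big|\leq\frac{8t}{1-\kappa},\qquad0\leq t\leq1.
\end{equation}

Since $k\leq n$ and $m\to\infty$, condition~(\ref{eq:hyp}) eventually holds for every fixed $\eps$. Apply Proposition~\ref{prop:law} to the pair $(\rho,\sigma_{t})$, and use~(\ref{eq:cont1}) and~(\ref{eq:cont2}). With probability tending to one, the supremum in~(\ref{eq:abs}) is at most
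\[
\eps\ln\frac{1}{t}+\left(C_{\gamma}+2+\frac{8}{\gamma}\right)t.
\]
Taking $t=\eps$ arbitrarily small proves~(\ref{eq:abs}).

Finally, let $m<n\leq m+k-2$. The case $t=1$ of~(\ref{eq:cont2}) shows that $D_{\kappa}$ is bounded. The condition $(u^{\dag}\otimes I_{n})Vv=0$ consists of $n$ linear equations in $\bar{u}\otimes v$. Product vectors form a projective variety of dimension $m+k-2\geq n$, so there is a solution with unit $u$ and $v$. For $\sigma=vv^{\dag}$ we then have $\sigma_{\A}u=0$.

Since $m<n$, the output of a fixed pure input is almost surely invertible. The linear map $v'\mapsto(u^{\dag}\otimes I_{n})Vv'$ is therefore not identically zero. It vanishes at $v$, so it is nonzero at some unit vector $v'$ orthogonal to $v$. For $\rho=v'v'^{\dag}$ we get $u^{\dag}\rho_{\A}u>0$, and hence $D(\rho_{\A}||\sigma_{\A})=\infty$.\qed

\end{document}
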